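\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Series of convex functions: uniform convergence, biconjugate and
truncated entropy problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Part of the calculus for series of convex functions developed by Zheng and by
Vall\'{e}e and Z\u{a}linescu assumes uniform convergence on an open set. We
find, for every Banach space, the sharp bound on the failure of this
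assumption for series with nonnegative terms, and we characterize the spaces
in which it never fails. These include $c_{0}$ and Tsirelson's reflexive
space, but no infinite-dimensional Hilbert space. We then compute the
biconjugate of the sum. On the weak$^{\ast}$ closure of the domain it differs
from the sum of the biconjugates by a continuous sublinear function, whose
norm is exactly the first order failure of uniform convergence. The results
are applied to the truncation of entropy problems with infinitely many
constraints.
\end{abstract}

\textbf{Key words:} Series of convex functions, uniform convergence,
biconjugate, Banach--Saks property, entropy minimization.

\section{Introduction}

This study comes from a hypothesis. Several results of X. Y. Zheng \cite{Zhe}
on a series $f=\sum_{n\geq1}f_{n}$ of convex functions, taken up by C.
Vall\'{e}e and C. Z\u{a}linescu in \cite[Prop.\ 4, Ths.\ 5 and 10]{VZ}, ask
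the series to converge uniformly on some open set. In finite dimensions this
is automatic inside $\dom f$. The series $\sum_{n\geq1}x_{n}^{2}$ on
$\ell_{2}$ converges uniformly on no ball, and one might expect a similar
example in every infinite-dimensional space.

\begin{question}
How far from uniform can the convergence of a series of nonnegative convex
functions on a given Banach space $X$ be, and what does the lack of
uniformity cost in the termwise calculus?
\end{question}

Let $\omega(r)$ be the limit of the suprema of the remainders over a ball of
radius $r$ with fixed center. We determine the best constant in the inequality
$\omega(tR)\leq\Delta_{X}(t)\,\omega(R)$, $0<t<1$, in terms of averages of
unit vectors of $X^{\ast}$. For $X=\ell_{p}$, $1<p<\infty$, the graph of
$\Delta_{X}$ is the polygon with vertices $(N^{-1/p},1/N)$, $N\geq1$. For
$c_{0}$, and for some infinite-dimensional reflexive spaces, $\Delta_{X}$
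vanishes near $0$, so the expected example does not exist. The cost is seen in
the bidual. We prove that
\[
f^{\ast\ast}=\sum_{n\geq1}f_{n}^{\ast\ast}+p
\]
on the weak$^{\ast}$ closure of $\dom f$, where $p$ is a continuous
\emph{sublinear} function which vanishes on $X$, and that
$\Vert p\Vert=\omega_{+}^{\prime}(0)$ whatever the center of the balls. The
equality $p=0$ is necessary and sufficient for the series of subdifferentials
to converge normally in norm, which in \cite[Th.\ 10]{VZ} is deduced from
uniform convergence. Neither the inequality (with a constant less than $t$)
nor the formula extends to monotone sequences of convex functions.

The closest earlier results known to us are the following. For the terms
$|\langle\cdot,x_{n}^{\ast}\rangle|$, uniform convergence on balls is
automatic exactly when $X$ has no complemented copy of $\ell_{1}$, by the work
of Bessaga and Pe\l czy\'{n}ski \cite{BP}; as $\ell_{2}$ shows, the answer for
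convex terms is different. Borwein and Vanderwerff \cite{BV} characterize
classes of Banach spaces by comparing modes of convergence of
\emph{sequences} of convex functions, and building convex functions from
sequences in $X^{\ast}$ is a device familiar from their work. Biconjugates of
functions obtained from finitely many convex functions are computed in
\cite{Zal}, and biconjugate relaxations of programs with infinitely many
constraints are studied in \cite{CHL}. Sublinear singular terms are classical
for integral functionals on $L^{\infty}$ \cite{Roc}, where they come from the
Yosida--Hewitt decomposition; here the space and the terms have no such
structure. For later work on subdifferentials of infinite sums and integrals
see \cite{CHP,HKL}.

Section 2 deals with uniform convergence. Section 3 contains the formula for
the biconjugate and its relation to $\omega$. In Section 4 both are used to
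decide when an entropy problem can be approximated by problems with finitely
many levels.

\section{Uniform convergence of series of convex functions}

In what follows $X\neq\{0\}$ is a real Banach space, seen as a subspace of
$X^{\ast\ast}$, and $U_{X}$ is its closed unit ball. We write $\Gamma(X)$ for
the class of proper lower semicontinuous (lsc) convex functions, $\iota_{C}$
for the indicator function of $C$, and $s_{+}:=\max\{s,0\}$. By a
\emph{series} we always mean a sequence $(f_{n})_{n\geq1}\subset\Gamma(X)$
such that $f(x):=\sum_{n\geq1}f_{n}(x)$ exists in $(-\infty,\infty]$ for every
$x\in X$ and
\[
D:=\inte(\dom f)\neq\emptyset.
\]
The functions $f_{n}$ and the supremum of the partial sums are lsc, convex and
finite on $D$, hence continuous there. So $f$ is locally bounded above on $D$,
and continuous there, too. We use two results from \cite{Zhe}, in the form
given in \cite[Prop.\ 4, Th.\ 9]{VZ}.

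\begin{itemize}
\item[(Z1)] If the series converges uniformly near one point of $D$, it does
so near every point of $D$.

\item[(Z2)] If $x\in D$ and $x_{n}^{\ast}\in\partial f_{n}(x)$ for $n\geq1$,
then $w^{\ast}$-$\sum_{n\geq1}x_{n}^{\ast}$ exists and lies in
$\partial f(x)$. Every element of $\partial f(x)$ is such a sum.
\end{itemize}

The series is \emph{positive} if $f_{n}\geq0$ for all $n$, and
\emph{absolutely convergent} if $\sum_{n\geq1}|f_{n}|<\infty$ on $D$. In the
latter case, for $x$ and $x_{n}^{\ast}$ as in (Z2), the inequality
$|\langle h,x_{n}^{\ast}\rangle|\leq|f_{n}(x+h)|+|f_{n}(x-h)|+|f_{n}(x)|$
gives
\begin{equation}
\sum_{n\geq1}|\langle h,x_{n}^{\ast}\rangle|<\infty\quad\forall h\in X.
\label{r-abs}
\end{equation}
Moreover, the functions
\begin{equation}
\widetilde{f}_{n}:=f_{n}-f_{n}(x)-\langle\cdot-x,x_{n}^{\ast}\rangle
\label{r-tan}
\end{equation}
form a positive series whose sum has the same domain as $f$.

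For a positive series set $R_{n}:=\sum_{k\geq n}f_{k}\in\Gamma(X)$ and
\[
\omega(x,r):=\lim_{n\rightarrow\infty}\ \sup_{x+rU_{X}}R_{n}\in[0,\infty]
\qquad(x\in D,\ r\geq0).
\]
This is a nonincreasing limit. The function $\omega(x,\cdot)$ is convex,
nondecreasing, finite near $0$ and null at $0$. If $x+rU_{X}\subset\dom f$,
then $\omega(x,r)=0$ means that the series converges uniformly on this ball.
By \emph{successive blocks} we mean functions
$g_{k}=f_{l_{k}}+\ldots+f_{m_{k}}$ with $l_{k}\leq m_{k}<l_{k+1}$; note that
$\sum_{k\geq m}g_{k}\leq R_{m}$.

\begin{definition}
Let $\mathcal{S}$ be the set of sequences $y=(y_{k})_{k\geq1}$ of unit vectors
of $X^{\ast}$. For $y\in\mathcal{S}$ put
\[
b_{N}^{m}(y):=\sup\bigg\{\frac{1}{N}\Big\Vert\sum_{k\in A}y_{k}\Big\Vert
\ \Big|\ A\subset\{m,m+1,\ldots\},\ |A|=N\bigg\},
\]
$b_{N}(y):=\inf_{m}b_{N}^{m}(y)$ and $b_{\infty}(y):=\inf_{N}b_{N}(y)$.
Finally, let $\kappa(X):=\inf_{y\in\mathcal{S}}b_{\infty}(y)$ and, for
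$t\in(0,1)$,
\begin{equation}
\Delta_{X}(t):=\sup\big\{at-c\mid a,c\geq0,\ y\in\mathcal{S},\
ab_{N}(y)-c\leq1/N\ \ \forall N\geq1\big\}. \label{r-delta}
\end{equation}
\end{definition}

The numbers $b_{N}^{m}(y)$ are nonincreasing in $m$. They are also
nonincreasing in $N$, because an average of $N+1$ vectors is an average of
averages of $N$ of them. Passing to a subsequence does not increase
$b_{N}(y)$. Since $b_{1}(y)=1$, we have $0\leq\Delta_{X}(t)\leq t$. Quantities
of the type $b_{\infty}$ are used in \cite{BKS} to measure the Banach--Saks
property.

\begin{lemma}
\label{l-block}Consider a positive series with $0\in D$, and let $0<r<R$ be
such that $\omega(0,r)>0$ and $\omega(0,R)<\infty$. Then there exist $a>0$,
$c\geq0$ and $y\in\mathcal{S}$ such that $ar-c\geq\omega(0,r)$ and
\[
N\big(a\rho\,b_{N}(y)-c\big)\leq\omega(0,\rho)\quad\forall N\geq1,\
\forall\rho>0.
\]
\end{lemma}

Proof. Removing finitely many terms does not change $\omega$, so we assume
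that $f\leq M<\infty$ on $RU_{X}$. Put $\delta:=\omega(0,r)$. Since
$\sup_{rU_{X}}R_{n}\geq\delta$ for every $n$, there exist successive blocks
$g_{k}$ and points $x_{k}\in rU_{X}$ with $g_{k}(x_{k})\geq\delta-1/k$. As
$0\leq g_{k}\leq M$ on $RU_{X}$, there exists $v_{k}\in\partial g_{k}(x_{k})$,
and $\Vert v_{k}\Vert\leq M/(R-r)$. The numbers
$c_{k}:=g_{k}^{\ast}(v_{k})=\langle x_{k},v_{k}\rangle-g_{k}(x_{k})$ satisfy
\[
-g_{k}(0)\leq c_{k}\leq r\Vert v_{k}\Vert-\delta+1/k,
\]
and $g_{k}(0)\rightarrow0$. Passing to a subsequence, we get
$\Vert v_{k}\Vert\rightarrow a$ and $c_{k}\rightarrow c$ with
$0\leq c\leq ar-\delta$. Thus $a>0$, and we may assume that all $v_{k}$ are
nonzero. Set $y_{k}:=v_{k}/\Vert v_{k}\Vert$.

If $A\subset\{m,m+1,\ldots\}$ has $N$ elements, then
$R_{m}\geq\sum_{k\in A}g_{k}\geq\sum_{k\in A}(v_{k}-c_{k})$, whence
\[
\sup_{\rho U_{X}}R_{m}\geq\rho\Big\Vert\sum_{k\in A}v_{k}\Big\Vert
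-\sum_{k\in A}c_{k}.
\]
Take the supremum over $A$ and let $m\rightarrow\infty$, using
$\Vert v_{k}-ay_{k}\Vert\rightarrow0$. \hfill$\square$

\begin{theorem}
\label{t-main}Let $t\in(0,1)$.

\emph{(i)} For every positive series, every $x\in D$ and every $R>0$ with
$\omega(x,R)<\infty$,
\[
\omega(x,tR)\leq\Delta_{X}(t)\,\omega(x,R).
\]

\emph{(ii)} The constant is the best possible: for every
$\delta<\Delta_{X}(t)$ there is a positive series of Lipschitz functions with
$f\leq1$ on $U_{X}$ and $\omega(0,t)>\delta$.

\emph{(iii)} $\Delta_{X}(t)=0$ if and only if $t\leq\kappa(X)$.
\end{theorem}

Proof. (i) We may assume that $\omega(x,tR)>0$. After a translation and two
changes of scale, $x=0$, $R=1$ and $\omega(0,1)=1$. Lemma \ref{l-block}, with
$r=t$ and $\rho=1$, gives a triple $(a,c,y)$ which is admissible in
(\ref{r-delta}) and satisfies $at-c\geq\omega(0,t)$.

(ii) Take an admissible triple $(a,c,y)$ and $\varepsilon>0$ with
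$at-c-\varepsilon>\delta$, and put
\begin{equation}
f_{n}(x):=\big(a\langle x,y_{n}\rangle-c-\varepsilon\big)_{+}. \label{r-ext}
\end{equation}
Fix an integer $N_{0}\geq2/\varepsilon$, and then $m$ such that
$ab_{N}^{m}(y)\leq c+1/N+\varepsilon/2$ for $N\leq N_{0}$. For $N\geq N_{0}$
we get $ab_{N}^{m}(y)\leq ab_{N_{0}}^{m}(y)\leq c+\varepsilon$. Hence
\[
N\big(ab_{N}^{m}(y)-c-\varepsilon\big)\leq1\quad\forall N\geq1.
\]
For $x\in U_{X}$, the left-hand side bounds any sum of $N$ nonzero terms
$f_{n}(x)$ with $n\geq m$. So $\sum_{n\geq m}f_{n}\leq1$ on $U_{X}$. On the
other hand, $\sup_{tU_{X}}f_{n}\geq at-c-\varepsilon$ for every $n$. The
series $\sum_{n\geq m}f_{n}$ is therefore as required.

(iii) For an admissible triple we have $a\kappa(X)\leq ab_{\infty}(y)\leq c$,
so $at-c\leq0$ when $t\leq\kappa(X)$. If $t>\kappa(X)$, choose $y$ and $N_{0}$
with $\theta:=b_{N_{0}}(y)<t$. Then $(1/N_{0},\theta/N_{0},y)$ is admissible,
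and so $\Delta_{X}(t)\geq(t-\theta)/N_{0}>0$. \hfill$\square$

\begin{corollary}
\label{c-loc}The following assertions are equivalent:

\emph{(a)} $\kappa(X)>0$;

\emph{(b)} every absolutely convergent series on $X$ converges uniformly near
each point of $D$;

\emph{(c)} every positive series of Lipschitz functions on $X$ converges
uniformly on some nonempty open subset of $D$.
\end{corollary}

Proof. (a) $\Rightarrow$ (b) Fix $x\in D$ and
$x_{n}^{\ast}\in\partial f_{n}(x)$. By (\ref{r-abs}) and (\ref{r-tan}), the
functions $h_{n}:=\widetilde{f}_{n}+|\langle\cdot-x,x_{n}^{\ast}\rangle|$ form
a positive series whose sum is finite on $D$, hence bounded on some ball
$x+RU_{X}$. By Theorem \ref{t-main} it converges uniformly on
$x+\frac{1}{2}\kappa(X)RU_{X}$. It remains to note that
$|f_{n}|\leq|f_{n}(x)|+h_{n}$.

(b) $\Rightarrow$ (c) is obvious.

(c) $\Rightarrow$ (a) Let $\kappa(X)=0$. For each $j\geq2$, Theorem
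\ref{t-main} gives a positive series of Lipschitz functions, with sum at most
$2^{-j}$ on $U_{X}$, which does not converge uniformly on $j^{-1}U_{X}$. Merge
these into one positive series. Then $0\in D$, and the convergence is uniform
on no neighborhood of $0$, because uniform convergence of a positive series
passes to subseries. By (Z1), (c) fails. \hfill$\square$

\begin{corollary}
\label{c-glob}One has $b_{\infty}(y)>0$ for all $y\in\mathcal{S}$ if and only
if every positive series on $X$ whose sum is bounded on bounded sets converges
uniformly on bounded sets.
\end{corollary}

Proof. If such a series has $\omega(0,r)>0$ for some $r$, Lemma \ref{l-block}
gives $a\rho\,b_{\infty}(y)\leq c$ for all $\rho>0$, so $b_{\infty}(y)=0$.
Conversely, let $b_{\infty}(y)=0$ and
$f_{n}:=(\langle\cdot,y_{n}\rangle-1)_{+}$. Given $\rho>0$, choose $N,m$ with
$\rho\,b_{N}^{m}(y)\leq1$. At each point of $\rho U_{X}$ fewer than $N$ terms
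with $n\geq m$ are nonzero, so $f\leq(m+N)\rho$ there. However,
$\omega(0,2)\geq1$. \hfill$\square$

\begin{remark}
\label{rem-jn}Both absolute convergence and the fact that we deal with series
are essential. If $\dim X=\infty$, the Josefson--Nissenzweig theorem
\cite{Die} provides a $w^{\ast}$-null sequence $y\in\mathcal{S}$. The series
of linear forms $\sum_{n\geq1}(y_{n}-y_{n+1})$ converges everywhere, and
uniformly on no ball. The seminorms
$\sup_{k\geq n}|\langle\cdot,y_{k}\rangle|$ decrease pointwise to $0$, while
each has supremum $r$ on $rU_{X}$.
\end{remark}

\begin{proposition}
\label{p-ex}\emph{(i)} If $X=\ell_{p}$ with $1<p<\infty$, then $\Delta_{X}$ is
the piecewise affine function which interpolates $t^{p}$ at the points
$N^{-1/p}$, $N\geq1$.

\emph{(ii)} If $X^{\ast}$ is isometric to some $\ell_{1}(I)$, in particular if
$X=c_{0}$, then $\kappa(X)=1$.

\emph{(iii)} If $X$ contains an isomorphic copy of $\ell_{1}$, or is
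superreflexive and infinite-dimensional, then $\kappa(X)=0$.

\emph{(iv)} Tsirelson's original space, which is reflexive and
infinite-dimensional, has $\kappa(X)\geq1/3$.
\end{proposition}

Proof. (i), (ii) Let $y$ be a sequence of unit vectors in $\ell_{q}(I)$,
$1\leq q<\infty$; we may assume $I$ countable. After passing to a subsequence,
$\Vert y_{k}-v-u_{k}\Vert\rightarrow0$, where $v$ is the coordinatewise limit,
the $u_{k}$ have disjoint finite supports, and
$\Vert u_{k}\Vert\rightarrow\delta$. Then $\Vert v\Vert^{q}+\delta^{q}=1$ and
\[
b_{N}(y)^{q}=\Vert v\Vert^{q}+N^{1-q}\delta^{q}\geq N^{1-q}.
\]
For $q=1$ this gives (ii). For $1/p+1/q=1$ it gives $b_{N}(y)\geq N^{-1/p}$,
with equality for the unit vector basis. So $\Delta_{X}$ is the supremum of
the functions $at-c$, $a,c\geq0$, lying below all the points $(N^{-1/p},1/N)$.
These points are on the graph of the convex function $t^{p}$, and (i) follows.

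(iii) It is enough to find $y\in\mathcal{S}$, $C>0$ and $\theta<1$ with
$\Vert\sum_{k\in A}y_{k}\Vert\leq C|A|^{\theta}$ for all finite $A$. If $X$
contains $\ell_{1}$, then $X^{\ast}$ contains $L_{1}[0,1]$ by the
Pe\l czy\'{n}ski--Hagler theorem, hence $\ell_{2}$, and $\theta=1/2$ works. If
$X$ is superreflexive, so is $X^{\ast}$, and every normalized basic sequence
in it has such an estimate by the Gurari\u{\i}--James theorem. (See \cite{Die}
for this background.)

(iv) Here $X^{\ast}$ is the reflexive space $T$ of Figiel and Johnson
\cite{FJ}. Its basis is $1$-unconditional, and
$\Vert u_{1}+\ldots+u_{N}\Vert\geq\frac{1}{2}\sum_{i}\Vert u_{i}\Vert$
whenever the $u_{i}$ have successive finite supports lying beyond $N$. As
above, we may assume $\Vert y_{k}-v-u_{k}\Vert\rightarrow0$, where the $u_{k}$
have successive finite supports and $\Vert u_{k}\Vert\rightarrow\delta$. Then
$1\leq\Vert v\Vert+\delta$. Projecting the averages on the initial and on the
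remaining coordinates, we get
$b_{N}(y)\geq\max\{\Vert v\Vert,\delta/2\}\geq1/3$. \hfill$\square$

\medskip

For a compact Hausdorff space $K$, the dual of $C(K)$ is $\ell_{1}(K)$ if $K$
is scattered, and $C(K)$ contains $\ell_{1}$ otherwise. Hence $C(K)$ has the
properties in Corollary \ref{c-loc} exactly when $K$ is scattered.

By Theorem \ref{t-main}, $\kappa(X)=1$ means that positive series behave like
Taylor series: if the sum is bounded on a ball, the convergence is uniform on
every smaller concentric ball. This forces a strong form of the Schur property
on $X^{\ast}$. The next proof is in the spirit of the work of Odell and
Schlumprecht \cite{OS} on isometric $\ell_{1}$ spreading models.

\begin{proposition}
One has $\kappa(X)=1$ if and only if for all $y\in\mathcal{S}$ and
$\varepsilon\in(0,1)$ there exists $x^{\ast\ast}\in U_{X^{\ast\ast}}$ such
that $\langle x^{\ast\ast},y_{k}\rangle\geq1-\varepsilon$ for infinitely many
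$k$. In this case $X^{\ast}$ has the Schur property.
\end{proposition}

Proof. The condition clearly gives $b_{N}(y)=1$ for all $N$ and $y$, and it
excludes weakly null sequences of unit vectors. Conversely, let $\kappa(X)=1$,
take $y\in\mathcal{S}$, and let $Z$ be the closed linear span of the $y_{k}$.
By Ramsey's theorem, the separability of $Z$ and a diagonal argument, we may
assume that
\[
\psi(z,s,t):=\lim_{l>k\rightarrow\infty}\Vert z+sy_{k}+ty_{l}\Vert
\]
exists for all $z\in Z$ and $s,t\geq0$. Put
$\varphi(z,t):=\lim_{l}\Vert z+ty_{l}\Vert$.

Fix $z$ and $\tau\geq0$, and set $w_{k}:=z+\tau y_{k}$. The convex function
$\lambda\mapsto\psi(z,\lambda\tau,(1-\lambda)\tau)$ takes the value
$\varphi(z,\tau)$ at $0$ and $1$. It does so at $1/2$, too: this is trivial if
$\varphi(z,\tau)=0$, and otherwise it follows from $b_{2}=1$ for the sequence
$(w_{k}/\Vert w_{k}\Vert)$. So the function is constant on $[0,1]$. Therefore
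\[
\lim_{k\rightarrow\infty}\varphi(z+sy_{k},t)=\psi(z,s,t)=\varphi(z,s+t),
\]
uniformly for $(z,s,t)$ in compact sets, the functions being equi-Lipschitz.
We can thus choose $k_{1}<k_{2}<\ldots$ such that
\[
\varphi\Big(\sum_{i\leq j}\lambda_{i}y_{k_{i}},t\Big)\geq
\varphi\Big(\sum_{i<j}\lambda_{i}y_{k_{i}},\lambda_{j}+t\Big)
-2^{-j}\varepsilon\quad\forall j\geq1,\
\forall\lambda_{1},\ldots,\lambda_{j},t\in[0,1].
\]
Iterating from $t=0$, we see that every convex combination of the $y_{k_{i}}$
has norm at least $\varphi(0,1)-\varepsilon=1-\varepsilon$. The separation
theorem gives $x^{\ast\ast}$. \hfill$\square$

\begin{example}
The Schur property of $X^{\ast}$ does not imply $\kappa(X)>0$. Let $X_{j}$ be
$c_{0}$, renormed so that the dual norm is
$\max\{\Vert\cdot\Vert_{\infty},j^{-1}\Vert\cdot\Vert_{1}\}$, and let $X$ be
the $c_{0}$-sum of the $X_{j}$. The unit vectors of $X_{j}^{\ast}$ have
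$b_{\infty}=1/j$, so $\kappa(X)=0$, while $X^{\ast}$ is an $\ell_{1}$-sum of
Schur spaces. A sequence with $b_{\infty}(y)=0$ is weakly null, so $X$ has the
property in Corollary \ref{c-glob} without having those in Corollary
\ref{c-loc}.
\end{example}

\section{The biconjugate of a countable sum}

For $g\in\Gamma(X)$, the biconjugate $g^{\ast\ast}$ is taken on
$X^{\ast\ast}$; it agrees with $g$ on $X$. Consider an absolutely convergent
series, $x\in D$ and $x_{n}^{\ast}\in\partial f_{n}(x)$. By (\ref{r-abs}) and
the uniform boundedness principle, the finite sums $\sum\pm x_{n}^{\ast}$ are
bounded. So $\sum_{n\geq1}\langle\cdot,x_{n}^{\ast}\rangle$ converges
absolutely on $X^{\ast\ast}$ to a continuous linear form, which need not be
the one given by the $w^{\ast}$-sum. We define the \emph{defect} of the series
by
\begin{equation}
p(x^{\ast\ast}):=\sup\bigg\{\Big\langle x^{\ast\ast},w^{\ast}\text{-}
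\sum_{n\geq1}x_{n}^{\ast}\Big\rangle-\sum_{n\geq1}\langle x^{\ast\ast},
x_{n}^{\ast}\rangle\ \Big|\ x\in D,\ x_{n}^{\ast}\in\partial f_{n}(x)\
(n\geq1)\bigg\}. \label{r-p}
\end{equation}
It is a supremum of linear forms vanishing on $X$, so it is invariant under
translations by elements of $X$.

The next lemma goes back to Br\o ndsted and Rockafellar \cite{BR}; a short
proof is included.

\begin{lemma}
\label{l-br}For $g\in\Gamma(X)$ and $x^{\ast\ast}\in X^{\ast\ast}$,
\[
g^{\ast\ast}(x^{\ast\ast})=\sup\{g(x)+\langle x^{\ast\ast}-x,x^{\ast}\rangle
\mid x\in X,\ x^{\ast}\in\partial g(x)\}.
\]
\end{lemma}

Proof. The expression in braces equals
$\langle x^{\ast\ast},x^{\ast}\rangle-g^{\ast}(x^{\ast})$, which gives
``$\geq$''. Take $z^{\ast}\in\dom g^{\ast}$ and $\varepsilon>0$; then
$h:=g-z^{\ast}$ is bounded below. Ekeland's principle, applied to
$h+\varepsilon\Vert\cdot\Vert$, gives a point $x$ which minimizes
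$h+\varepsilon\Vert\cdot\Vert+\varepsilon\Vert\cdot-x\Vert$. So
$u^{\ast}:=-\varepsilon(j^{\ast}+e^{\ast})\in\partial h(x)$ for some
$j^{\ast}\in\partial\Vert\cdot\Vert(x)$ and $e^{\ast}\in U_{X^{\ast}}$. Then
$\Vert u^{\ast}\Vert\leq2\varepsilon$ and $\langle x,u^{\ast}\rangle\leq0$.
Hence $x^{\ast}:=z^{\ast}+u^{\ast}\in\partial g(x)$ satisfies
$g^{\ast}(x^{\ast})=\langle x,u^{\ast}\rangle-h(x)\leq g^{\ast}(z^{\ast})$,
and the supremum is at least
$\langle x^{\ast\ast},z^{\ast}\rangle-g^{\ast}(z^{\ast})
-2\varepsilon\Vert x^{\ast\ast}\Vert$. \hfill$\square$

\begin{theorem}
\label{t-bi}Consider an absolutely convergent series, and let $W$ be the
weak$^{\ast}$ closure of $\dom f$ in $X^{\ast\ast}$. Then $p$ is finite,
continuous and sublinear, the sum $\sum_{n\geq1}f_{n}^{\ast\ast}$ exists
everywhere in $(-\infty,\infty]$, and
\begin{equation}
f^{\ast\ast}=\sum_{n\geq1}f_{n}^{\ast\ast}+p+\iota_{W}. \label{r-bi}
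\end{equation}
If the series is positive, then $p\geq0$.
\end{theorem}

Proof. Replace $f_{n}$ by $\widetilde{f}_{n}$ from (\ref{r-tan}), and put
$x^{\ast}:=w^{\ast}$-$\sum_{n}x_{n}^{\ast}$. Up to the same additive constant,
this subtracts $\langle\cdot,x^{\ast}\rangle$ from $f^{\ast\ast}$ and
$\sum_{n}\langle\cdot,x_{n}^{\ast}\rangle$ from $\sum_{n}f_{n}^{\ast\ast}$. It
subtracts the difference of these two linear forms from $p$. So we may assume
that the series is positive and, after a translation, that $f\leq M$ on
$\rho U_{X}$ for some $M,\rho>0$. Since $f\geq\iota_{\cl(\dom f)}$, we have
$f^{\ast\ast}=\infty$ outside $W$. Set
\begin{equation}
A_{n}:=\{y^{\ast}\in X^{\ast}\mid R_{n}^{\ast}(y^{\ast})\leq1/n\},\qquad
q(x^{\ast\ast}):=\lim_{n\rightarrow\infty}\ \sup_{y^{\ast}\in A_{n}}
\langle x^{\ast\ast},y^{\ast}\rangle. \label{r-q}
\end{equation}
The functions $R_{n}^{\ast}$ increase with $n$, so the sets $A_{n}$ decrease.
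They contain $0$ and lie in the ball of radius $(M+1)/\rho$. Thus $q$ is a
nonnegative continuous sublinear function. The point of the proof is that $q$,
unlike the linear forms in (\ref{r-p}), does not refer to any point $x$.

(I) We claim that
\begin{equation}
\forall x\in D,\ \forall n\geq1:\quad\partial R_{m}(x)\subset A_{n}
\text{ for all large }m. \label{r-incl}
\end{equation}
Indeed, take $\tau>0$ with $(1+\tau)x\in\dom f$. For $m\geq n$ and
$y^{\ast}\in\partial R_{m}(x)$,
\[
R_{n}^{\ast}(y^{\ast})\leq R_{m}^{\ast}(y^{\ast})
=\langle x,y^{\ast}\rangle-R_{m}(x)\leq\tau^{-1}R_{m}((1+\tau)x),
\]
and the last term tends to $0$. The expression in braces in (\ref{r-p}) is
$\lim_{m}\langle x^{\ast\ast},r_{m}^{\ast}\rangle$, where
$r_{m}^{\ast}:=w^{\ast}$-$\sum_{k\geq m}x_{k}^{\ast}\in\partial R_{m}(x)$. So
(\ref{r-incl}) gives $p\leq q$.

(II) Let $m<n$, $x_{k}^{\ast}\in\dom f_{k}^{\ast}$ for $k\leq m$, and
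$y^{\ast}\in A_{n}$. From $f\geq f_{1}+\ldots+f_{m}+R_{n}$ we get
$f^{\ast}(x_{1}^{\ast}+\ldots+x_{m}^{\ast}+y^{\ast})\leq
\sum_{k\leq m}f_{k}^{\ast}(x_{k}^{\ast})+1/n$, whence
\[
f^{\ast\ast}(x^{\ast\ast})\geq\sum_{k\leq m}\big[\langle x^{\ast\ast},
x_{k}^{\ast}\rangle-f_{k}^{\ast}(x_{k}^{\ast})\big]
+\langle x^{\ast\ast},y^{\ast}\rangle-1/n.
\]
Take the suprema over $x_{k}^{\ast}$ and $y^{\ast}$, then let
$n\rightarrow\infty$, and finally $m\rightarrow\infty$. Since
$f_{k}^{\ast\ast}\geq0$, we obtain
$f^{\ast\ast}\geq\sum_{k\geq1}f_{k}^{\ast\ast}+q$.

(III) Put $G:=\sum_{n\geq1}f_{n}^{\ast\ast}+p$; this function is convex and
$G(0)=f(0)$. Let $x\in D$ and $x^{\ast}\in\partial f(x)$, and write
$x^{\ast}=w^{\ast}$-$\sum_{n}x_{n}^{\ast}$ as in (Z2). For
$z^{\ast\ast}\in X^{\ast\ast}$,
\begin{equation}
f(x)+\langle z^{\ast\ast}-x,x^{\ast}\rangle\leq\sum_{n\geq1}\big[f_{n}(x)
+\langle z^{\ast\ast}-x,x_{n}^{\ast}\rangle\big]+p(z^{\ast\ast})
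\leq G(z^{\ast\ast}). \label{r-up}
\end{equation}
Now fix $x^{\ast\ast}\in W$ and $t\in(0,1)$. The closed convex set
$C:=t\cl(\dom f)$ lies in $D$, so $g:=f+\iota_{C}$ satisfies
$\partial g(x)=\partial f(x)+\partial\iota_{C}(x)$ for $x\in C$. Since
$tx^{\ast\ast}$ is in the weak$^{\ast}$ closure of $C$, we have
$\langle tx^{\ast\ast}-x,u^{\ast}\rangle\leq0$ for
$u^{\ast}\in\partial\iota_{C}(x)$. Lemma \ref{l-br} and (\ref{r-up}) yield
\[
f^{\ast\ast}(tx^{\ast\ast})\leq g^{\ast\ast}(tx^{\ast\ast})
\leq G(tx^{\ast\ast})\leq tG(x^{\ast\ast})+(1-t)f(0).
\]
As $f^{\ast\ast}$ is lsc, letting $t\uparrow1$ gives $f^{\ast\ast}\leq G$ on
$W$.

By (I)--(III),
$f^{\ast\ast}=\sum_{n}f_{n}^{\ast\ast}+p=\sum_{n}f_{n}^{\ast\ast}+q$ on $W$.
By Goldstine's theorem, $\rho U_{X^{\ast\ast}}\subset W$ and
$f^{\ast\ast}\leq M$ on this ball. So $p=q$ on the ball, and then everywhere
by homogeneity. \hfill$\square$

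\medskip

Put $\Vert p\Vert:=\sup_{U_{X^{\ast\ast}}}p$ and, for
$\emptyset\neq A\subset X^{\ast}$,
$\Vert A\Vert:=\sup\{\Vert y^{\ast}\Vert\mid y^{\ast}\in A\}$. The next result
links the defect with Section 2.

\begin{theorem}
\label{t-norm}Consider a positive series. Then:

\emph{(i)} $\lim_{r\downarrow0}\omega(x,r)/r=\Vert p\Vert$ for every $x\in D$;

\emph{(ii)} $\limsup_{m\rightarrow\infty}\Vert\partial R_{m}(x)\Vert
\leq\Vert p\Vert$ for every $x\in D$, with equality outside a meager subset of
$D$;

\emph{(iii)} if $p\neq0$, then $X$ contains a complemented copy of $\ell_{1}$.
\end{theorem}

Proof. (i) Assume that $x=0$ and $f\leq M$ on $2\rho U_{X}$. We use the sets
$A_{n}$ from (\ref{r-q}) and the equality $p=q$. Put
$\lambda:=\lim_{n}\Vert A_{n}\Vert$ and
$\mu:=\lim_{r\downarrow0}\omega(0,r)/r=\inf_{r>0}\omega(0,r)/r$. Since
$\sup_{rU_{X}}R_{n}\geq r\Vert A_{n}\Vert-1/n$, we have
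$0\leq\Vert p\Vert\leq\lambda\leq\mu$. So it suffices to prove that
$\Vert p\Vert\geq c$ whenever $0<c<\mu$.

Set $r_{k}:=2^{-k}\rho$. As $\omega(0,r_{k})>cr_{k}$ and
$R_{n}(0)\rightarrow0$, there exist successive blocks $g_{k}$ and
$u_{k}\in U_{X}$ with $g_{k}(r_{k}u_{k})-g_{k}(0)>cr_{k}$. Take
$v_{k}\in\partial g_{k}(r_{k}u_{k})$. Then $\Vert v_{k}\Vert\leq M/\rho$ and
$g_{k}^{\ast}(v_{k})\leq r_{k}\langle u_{k},v_{k}\rangle\leq2^{-k}M$, so
\begin{equation}
\langle u_{k},v_{k}\rangle>c,\qquad
\langle h,v_{k}\rangle\leq g_{k}(h)+2^{-k}M\quad\forall h\in X. \label{r-v}
\end{equation}
It follows that $\sum_{k}|\langle h,v_{k}\rangle|\leq f(h)+f(-h)+M\leq3M$ for
$h\in\rho U_{X}$.

Rosenthal's lemma \cite{Die} states that, for a nonnegative matrix $(t_{kj})$
with bounded row sums and $\varepsilon>0$, there is an infinite set $J$ such
that $\sum_{j\in J\setminus\{k\}}t_{kj}\leq\varepsilon$ for all $k\in J$.
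Apply it to $t_{kj}:=|\langle u_{k},v_{j}\rangle|$ and put
$z_{m}:=w^{\ast}$-$\sum_{j\in J,\,j\geq m}v_{j}$. By (\ref{r-v}),
$z_{m}\leq R_{m}+2^{1-m}M$ on $X$; hence, for each $n$, $z_{m}\in A_{n}$ when
$m$ is large. Also $\langle u_{k},z_{m}\rangle\geq c-\varepsilon$ for
$k\in J$, $k\geq m$. Let $x^{\ast\ast}\in U_{X^{\ast\ast}}$ be a weak$^{\ast}$
cluster point of $(u_{k})_{k\in J}$. Then
$\langle x^{\ast\ast},z_{m}\rangle\geq c-\varepsilon$ for all $m$, and so
$p(x^{\ast\ast})=q(x^{\ast\ast})\geq c-\varepsilon$. Therefore
$\Vert p\Vert=\lambda=\mu$.

(ii) We keep the origin in $D$. The inequality follows from (\ref{r-incl}) and
$\lambda=\Vert p\Vert$. Fix a rational $c\in(0,\Vert p\Vert)$ and put
\[
F_{n}:=\{x\in D\mid\partial R_{m}(x)\cap cU_{X^{\ast}}\neq\emptyset\ \
\forall m\geq n\}.
\]
This set is closed in $D$, because $U_{X^{\ast}}$ is $w^{\ast}$-compact and
$R_{m}$ is continuous on $D$. Suppose that $x+rU_{X}\subset F_{n}$ with $r>0$.
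Then $R_{m}\leq R_{m}(x)+cr$ on this ball for $m\geq n$, whence
\[
r\Vert A_{m}\Vert\leq R_{m}(x)+cr+\frac{1}{m}
+\sup_{y^{\ast}\in A_{m}}\langle-x,y^{\ast}\rangle.
\]
The last term tends to $p(-x)=0$, and we get the contradiction
$\lambda\leq c$. So each $F_{n}$ is nowhere dense. Outside the union of these
sets over all $n$ and $c$, equality holds.

(iii) If $p\neq0$, the sequence $(v_{k})$ from (i) satisfies
$\Vert v_{k}\Vert>c$, while the finite sums $\sum\pm v_{k}$ are bounded. By
the theorems of Bessaga and Pe\l czy\'{n}ski \cite{BP}, $X^{\ast}$ then
contains $c_{0}$, and so $X$ contains a complemented copy of $\ell_{1}$.
\hfill$\square$

\medskip

By (Z2), $\partial R_{m}(x)$ is the set of all sums
$w^{\ast}$-$\sum_{k\geq m}x_{k}^{\ast}$ with
$x_{k}^{\ast}\in\partial f_{k}(x)$. So the relation
$\partial f(x)=\Vert\cdot\Vert$-$\sum_{n\geq1}\partial f_{n}(x)$ of
\cite[Def.\ 1, Th.\ 10]{VZ} means exactly that
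$\Vert\partial R_{m}(x)\Vert\rightarrow0$. Denoting by $\sigma$ the support
function of $\dom f$, consider also
\[
\Phi(x^{\ast}):=\inf\Big\{\sigma(x_{0}^{\ast})+\sum_{k=1}^{m}
f_{k}^{\ast}(x_{k}^{\ast})\ \Big|\ m\geq1,\
x_{0}^{\ast}+x_{1}^{\ast}+\ldots+x_{m}^{\ast}=x^{\ast}\Big\}.
\]

\begin{corollary}
\label{c-eq}For a positive series the following assertions are equivalent:

\emph{(a)} $p=0$;

\emph{(b)} $f^{\ast\ast}=\sum_{n\geq1}f_{n}^{\ast\ast}$ on $W$;

\emph{(c)} $\omega(x,r)=o(r)$ as $r\downarrow0$, for one (equivalently, every)
$x\in D$;

\emph{(d)} $\partial f(x)=\Vert\cdot\Vert$-$\sum_{n\geq1}\partial f_{n}(x)$
for all $x$ in a nonmeager subset of $D$ (equivalently, in $D$);

\emph{(e)} $f^{\ast}$ is the lsc hull of $\Phi$ for the norm topology.
\end{corollary}

Proof. Since $f^{\ast\ast}$ is finite on a ball centered in $X$, Theorem
\ref{t-bi} gives (a) $\Leftrightarrow$ (b). Theorem \ref{t-norm} gives the
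equivalence of (a) with both forms of (c) and of (d). As
$f_{k}^{\ast}(0)\leq0$, $\Phi$ is the limit of a nonincreasing sequence of
convex functions. Moreover $\Phi\geq f^{\ast}$, $\Phi(0)\leq0$, and the
conjugate of $\Phi$ on $X^{\ast\ast}$ is
$\iota_{W}+\sum_{n}f_{n}^{\ast\ast}$. Two functions in $\Gamma(X^{\ast})$ are
equal if and only if their conjugates on $X^{\ast\ast}$ are equal, so (b)
$\Leftrightarrow$ (e). \hfill$\square$

\begin{example}
Let $X=\ell_{1}$ and $f_{n}(x):=(|x_{n}|-1/n)_{+}$. Then
$f^{\ast}(u)=\sum_{n}|u_{n}|/n$ for $\Vert u\Vert_{\infty}\leq1$, and
$f^{\ast}(u)=\infty$ otherwise. Let $x^{\ast\ast}$ be the limit along a free
ultrafilter $\mathcal{U}$. Then $f_{n}^{\ast\ast}(x^{\ast\ast})=0$ for all
$n$, so
\[
p(x^{\ast\ast})=\sup_{\Vert u\Vert_{\infty}\leq1}
\Big(\lim_{\mathcal{U}}u_{n}-\sum_{n\geq1}\frac{|u_{n}|}{n}\Big)=\left\{
\begin{array}{ll}
1 & \text{if }\sum_{n\in A}1/n<\infty\text{ for some }A\in\mathcal{U},\\
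0 & \text{otherwise.}
\end{array}\right.
\]
Composing this series with a bounded linear map onto $\ell_{1}$ and using
Corollary \ref{c-eq} (c), one obtains a nonzero defect in every space allowed
by Theorem \ref{t-norm} (iii).
\end{example}

\begin{example}
Let $X$ be the space of convergent sequences, so that
$X^{\ast\ast}=\ell_{\infty}(\{1,2,\ldots,\infty\})$, and let $e$ be the
characteristic function of $\{\infty\}$. The convex functions
$F_{n}(x):=\max_{k\leq n}x_{k}^{2}$ increase to $F:=\Vert\cdot\Vert^{2}$. We
have $F_{n}^{\ast\ast}(te)=0$ and $F^{\ast\ast}(te)=t^{2}$, so for increasing
sequences the defect need not be sublinear. Next, let $f_{n}$ be the indicator
function of $\{x\mid|x_{n}|\leq1\}$. Then $p=0$ and
$\sum_{n}f_{n}^{\ast\ast}(2e)=0$, but $2e\notin W=U_{X^{\ast\ast}}$. So
$\iota_{W}$ cannot be dropped from (\ref{r-bi}).
\end{example}

\section{An application to truncated entropy problems}

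In \cite[Sec.\ 4]{VZ} the entropy is minimized under two linear constraints.
We now let the constraint take values in $X^{\ast}$. The $n$th level has a
weight $w_{n}>0$, an energy $\varepsilon_{n}\in\mathbb{R}$ and a vector
$a_{n}\in X^{\ast}$. Given a convex function
$\varphi:\mathbb{R}\rightarrow\mathbb{R}_{+}$, put
\[
f_{n}(x):=w_{n}\varphi(\langle x,a_{n}\rangle-\varepsilon_{n}).
\]
The entropy is $\varphi^{\ast}$. It is $u(\ln u-1)$ for $\varphi=\exp$
(Maxwell--Boltzmann), and $u\ln u+(1-u)\ln(1-u)$ for
$\varphi(s)=\ln(1+e^{s})$ (Fermi--Dirac). Keeping $m$ levels and penalizing
the constraint with a coefficient $r>0$, one gets the value
\[
H_{m}(x^{\ast}):=\inf_{u\in\mathbb{R}^{m}}\bigg\{\sum_{n=1}^{m}w_{n}
\big(\varphi^{\ast}(u_{n})+\varepsilon_{n}u_{n}\big)
+r\Big\Vert x^{\ast}-\sum_{n=1}^{m}w_{n}u_{n}a_{n}\Big\Vert\bigg\}.
\]
Moreau's formula for finite sums gives
$H_{m}=(f_{1}+\ldots+f_{m}+\iota_{rU_{X}})^{\ast}$. Hence $H_{m}$ decreases
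with $m$ and stays above $H:=(f+\iota_{rU_{X}})^{\ast}$, the dual value of the
problem with all levels.

\begin{proposition}
Assume that $f\leq M$ on $RU_{X}$ and $0<r<R$.

\emph{(i)} $H_{m}\rightarrow H$ pointwise on $X^{\ast}$ if and only if $p=0$.

\emph{(ii)} $\lim_{m}\sup_{X^{\ast}}(H_{m}-H)=\omega(0,r)
\leq M\Delta_{X}(r/R)$. In particular, the convergence is uniform on
$X^{\ast}$ if $r\leq\kappa(X)R$.

\emph{(iii)} For the Maxwell--Boltzmann entropy the convergence is uniform in
every Banach space. For the Fermi--Dirac entropy, with arbitrary positive
weights, the constant $\Delta_{X}(r/R)$ cannot be improved.
\end{proposition}

Proof. (i) Add $\iota_{rU_{X}}$ to the series as a first term. This does not
change $\omega(0,\cdot)$, so the new defect is null exactly when $p$ is. For
the new series $\Phi=\inf_{m}H_{m}$, which is finite and $r$-Lipschitz. Apply
Corollary \ref{c-eq}.

(ii) For $g,h\in\Gamma(X)$ and $\delta\in\mathbb{R}$ one has $g\leq h+\delta$
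if and only if $h^{\ast}\leq g^{\ast}+\delta$. So
$\sup_{X^{\ast}}(H_{m}-H)=\sup_{rU_{X}}R_{m+1}$, and Theorem \ref{t-main}
applies.

(iii) Put $t:=r/R$. If $\varphi=\exp$, H\"{o}lder's inequality gives
$R_{m}(tx)\leq R_{m}(0)^{1-t}M^{t}$ for $x\in RU_{X}$, so $\omega(0,r)=0$. For
the second assertion take $R=1$ and note that
$0\leq w\ln(1+e^{s/w})-s_{+}\leq w\ln2$. With the data of (\ref{r-ext}), let
$a_{n}:=ay_{n}/w_{n}$ and $\varepsilon_{n}:=(c+\varepsilon)/w_{n}$, where
$\sum_{n}w_{n}\leq\eta$. The terms obtained dominate those of the series in
Theorem \ref{t-main} (ii), and their sum is at most $1+\eta$ on $U_{X}$. Since
$\eta>0$ is arbitrary, the conclusion follows. \hfill$\square$

\medskip

The convergence in (i) is, for the sums $\iota_{rU_{X}}-x^{\ast}+\sum_{n}f_{n}$,
the inf-stability property of \cite{HKL}. In a reflexive space it follows from
weak compactness. By Theorem \ref{t-norm} (iii) it also holds, for every
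entropy, when $X$ is $c_{0}$, $\ell_{\infty}$ or any $C(K)$, since these
spaces have no complemented copy of $\ell_{1}$.

\end{document}
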